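# A SHORT CONVERGENCE PROOF FOR THE PARTIAL PROXIMAL METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract** Ibaraki and Fukushima introduced two inexact partial proximal methods of multipliers for minimizing $f(x)+g(y)$ under linear equality constraints in finite dimensions, where $f$ and $g$ are closed proper convex and $g$ is strongly convex. We give one elementary convergence proof for both methods, with their original approximation criteria and summable tolerances. It uses no resolvents, no maximal monotonicity and no convergence theorem for another algorithm. We assume that a Kuhn-Tucker point exists, which is weaker than the original hypothesis on the problem, and that the proximal parameters satisfy $\sum\gamma_k^2=\infty$. The original statements omit any such condition on the parameters, and an example shows that they fail whenever it is violated.

## 1. Introduction

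Since the work of Rockafellar [12, 13], multiplier methods have often been analyzed by identifying them with a proximal point algorithm for a maximal monotone mapping. Ha [8] extended that algorithm to proximal terms acting on part of the variables, and such degenerate terms have recently been studied in great generality [1, 10]. Ibaraki and Fukushima [9] used Ha's theorem to analyze two partial proximal methods of multipliers, PPMOM$_1$ and PPMOM$_2$.

These methods address the problem

$$\text{minimize } f(x)+g(y)\quad\text{subject to } A_1x+A_2y=b. \tag{1.1}$$

Throughout, $f$ and $g$ are closed proper convex functions on $R^{n_1}$ and $R^{n_2}$, and $b\in R^m$. The function $g$ is strongly convex with modulus $\beta>0$, that is, $g-\frac{\beta}{2}|\cdot|^2$ is convex. A *Kuhn-Tucker point* is a triple $(x^*,y^*,p^*)$ with

$$A_1^Tp^*\in\partial f(x^*),\qquad A_2^Tp^*\in\partial g(y^*),\qquad A_1x^*+A_2y^*=b. \tag{1.2}$$

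The main results of [9], Theorems 1 and 2, assert that each method converges to a Kuhn-Tucker point under the following hypothesis.

**(H)** There is $\lambda>0$ such that the problem

$$\text{minimize } f(x)+g(y)-\langle u,x\rangle-\langle v,y\rangle\quad\text{subject to } A_1x+A_2y=b+s \tag{1.3}$$

attains a finite minimum for all $(u,v,s)$ with $\max\{|u|,|v|,|s|\}<\lambda$.

Our aim is to prove both theorems directly. The proof in [9] compares each computed iterate with an exact proximal step. It must therefore show that the exact step is well defined and Lipschitz continuous, and it then leaves the convergence argument itself to [8]. We compare the computed iterate only with a Kuhn-Tucker point. Completing a square absorbs the error in the variable $y$, which has no proximal term, and convergence follows from the resulting inequality.

One correction to the statements is needed. As printed, [9] requires only that the proximal parameters $\gamma_k$ be positive, and in that form the theorems are false. The customary assumption is $\inf_k\gamma_k>0$ [12, 13]. We use the weaker condition $\sum_k\gamma_k^2=\infty$ of Brézis and Lions [2] and show that it is necessary. Thus we prove the theorems for every parameter sequence for which they are true.

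Section 2 lists the textbook facts that we use, and Section 3 recalls the algorithms. Section 4 contains the estimates for a single iteration. Section 5 proves convergence and gives the counterexample. Section 6 compares the proof with earlier ones.

## 2. Preliminaries

We use four standard facts of convex analysis.

**(F1)** If $F$ is proper convex and $q$ is finite, convex and differentiable, then $\partial(F+q)=\partial F+\nabla q$ [11, Theorems 23.8 and 25.1]. Also, the subdifferential of $f(x)+g(y)$ is $\partial f(x)\times\partial g(y)$.

**(F2)** The graphs of $\partial f$ and $\partial g$ are closed [11, Theorem 24.4]. For $a\in\partial f(x)$, $a'\in\partial f(x')$, $c\in\partial g(y)$ and $c'\in\partial g(y')$,

$$\langle a-a',x-x'\rangle\ge0,\qquad \langle c-c',y-y'\rangle\ge\beta|y-y'|^2 .$$

Each inequality is the sum of two subgradient inequalities, for $f$ and for $g-\frac\beta2|\cdot|^2$ respectively.

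**(F3)** A finite convex function on an open ball has a subgradient at the center [11, Theorem 23.4].

**(F4)** If $F$ is closed, proper and strongly convex, then $F-\langle a,\cdot\rangle$ has a unique minimizer $z(a)$ for every $a$. The minimum value is differentiable in $a$, with gradient $-z(a)$ (see [11, Theorems 23.5 and 26.3]).

Fact (F3) serves only to pass from (H) to (1.2), and (F4) only to define the algorithms.

## 3. Algorithms

Both algorithms of [9] start from an arbitrary pair $(x_0,p_0)$. They use parameters $\gamma_k>0$ and tolerances $\epsilon_k>0$ with

$$\sum_{k=0}^\infty\epsilon_k<\infty. \tag{3.1}$$

To describe iteration $k$, we abbreviate

$$(\hat x,\hat p)=(x_k,p_k),\qquad \gamma=\gamma_k,\qquad\epsilon=\epsilon_k,\qquad\theta=\min\{1,\beta\gamma\}.$$

The Lagrangian of (1.1) is $\ell(x,y,p)=f(x)+g(y)-\langle p,A_1x+A_2y-b\rangle$. The first algorithm works with the function

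$$\phi(x,y)=\ell(x,y,\hat p)+\frac1{2\gamma}|x-\hat x|^2+\frac\gamma2|A_1x+A_2y-b|^2 .$$

**Algorithm PPMOM$_1$** (iteration $k$)

*Step 1:* Find $(x,y)$ such that

$$\operatorname{dist}(0,\partial\phi(x,y))\le\theta\epsilon/\gamma. \tag{3.2}$$

*Step 2:* Put $p=\hat p-\gamma(A_1x+A_2y-b)$ and $(x_{k+1},y_{k+1},p_{k+1})=(x,y,p)$.

The second algorithm works with the function

$$\psi(p)=\min_{x,y}\Big\{\ell(x,y,p)+\frac1{2\gamma}|x-\hat x|^2\Big\}-\frac1{2\gamma}|p-\hat p|^2 . \tag{3.3}$$

By (F4), the minimum is attained at a unique point $(X(p),Y(p))$, and

$$\nabla\psi(p)=-(A_1X(p)+A_2Y(p)-b)-\frac1\gamma(p-\hat p). \tag{3.4}$$

**Algorithm PPMOM$_2$** (iteration $k$)

*Step 1:* Find $p$ such that

$$|\nabla\psi(p)|\le\theta\epsilon/\gamma. \tag{3.5}$$

*Step 2:* Put $(x,y)=(X(p),Y(p))$ and $(x_{k+1},y_{k+1},p_{k+1})=(x,y,p)$.

Conditions (3.2) and (3.5) are the criteria (3.5) and (3.15) of [9]. They can always be met, since $\phi$ and $-\psi$ have minimizers by (F4).

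## 4. Basic results

Hypothesis (H) enters only through the next proposition.

**Proposition 1** *If (H) holds, then a Kuhn-Tucker point exists.*

**Proof.** For $|s|<\lambda$, let $h(s)$ be the optimal value of (1.3) with $u=0$ and $v=0$. The function $h$ is finite. It is convex, because a convex combination of solutions is feasible for the same combination of right-hand sides. By (F3), it has a subgradient $p^*$ at $0$.

Let $(x^*,y^*)$ solve (1.1). For $(x,y)$ near $(x^*,y^*)$, the vector $s=A_1x+A_2y-b$ satisfies $|s|<\lambda$, and so

$$\ell(x,y,p^*)\ge h(s)-\langle p^*,s\rangle\ge h(0)=\ell(x^*,y^*,p^*).$$

Thus $(x^*,y^*)$ is a local, hence global, minimizer of the convex function $\ell(\cdot,\cdot,p^*)$. By (F1), this gives (1.2). □

We call $(u,v,s)$ a *residual* at $(x,y,p)$ if

$$u+A_1^Tp\in\partial f(x),\qquad v+A_2^Tp\in\partial g(y),\qquad s=A_1x+A_2y-b. \tag{4.1}$$

The Kuhn-Tucker points are the points at which $0$ is a residual. In these terms the two approximation criteria take a common form.

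**Proposition 2** *The point $(x,y,p)$ produced by an iteration of either algorithm has a residual $(u,v,s)$ such that*

$$|x-\hat x+\gamma u|^2+\gamma^2|v|^2+|p-\hat p+\gamma s|^2\le\theta^2\epsilon^2. \tag{4.2}$$

*In particular, $|v|\le\beta\epsilon$.*

**Proof.** In PPMOM$_1$, the third term vanishes by Step 2. By (F1) and Step 2, the closed set $\partial\phi(x,y)$ consists of the vectors $(u+(x-\hat x)/\gamma,\ v)$ with $u$ and $v$ as in (4.1). By (3.2), one of them has norm at most $\theta\epsilon/\gamma$, which is (4.2).

In PPMOM$_2$, the optimality conditions for the minimum in (3.3) allow us to take $u=(\hat x-x)/\gamma$ and $v=0$. The first two terms then vanish. The third equals $\gamma^2|\nabla\psi(p)|^2$ by (3.4), so (3.5) gives (4.2).

The bound on $v$ follows from $\theta\le\beta\gamma$. □

We now group the variables that carry a proximal term, writing

$$w=(x,p),\qquad \hat w=(\hat x,\hat p),\qquad w^*=(x^*,p^*),\qquad r=(u,s).$$

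**Proposition 3** *Let $(x,y,p)$ and $(u,v,s)$ be as in Proposition 2. For every Kuhn-Tucker point $(x^*,y^*,p^*)$,*

$$|y-y^*|\le\frac1\beta|A_2^T(p-p^*)|+\epsilon, \tag{4.3}$$

$$|w-w^*|^2+\gamma^2|r|^2\le\big(|\hat w-w^*|+\epsilon\big)^2. \tag{4.4}$$

**Proof.** Applying (F2) to (4.1) and (1.2) gives

$$\langle u+A_1^T(p-p^*),\,x-x^*\rangle\ge0,\qquad \langle v+A_2^T(p-p^*),\,y-y^*\rangle\ge\beta|y-y^*|^2 .$$

The second inequality yields (4.3), by the Cauchy-Schwarz inequality and $|v|\le\beta\epsilon$. Adding the two inequalities, using $A_1(x-x^*)+A_2(y-y^*)=s$ and completing the square, we obtain

$$\langle r,w-w^*\rangle\ge\beta|y-y^*|^2-\langle v,y-y^*\rangle\ge-\frac{|v|^2}{4\beta}. \tag{4.5}$$

Put $e=w-\hat w+\gamma r$, so that $(w-w^*)+\gamma r=(\hat w-w^*)+e$. Taking squared norms and using (4.5), we find

$$|w-w^*|^2+\gamma^2|r|^2\le|\hat w-w^*|^2+2|e|\,|\hat w-w^*|+\Big(|e|^2+\frac{\gamma}{2\beta}|v|^2\Big).$$

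Now (4.2) reads $|e|^2+\gamma^2|v|^2\le\theta^2\epsilon^2$, so $|e|\le\epsilon$. Since $\theta\le1$ and $\theta\le\beta\gamma$, the term in parentheses is at most $(|e|^2+\gamma^2|v|^2)/\theta\le\epsilon^2$. This proves (4.4). □

## 5. Convergence

### 5.1. Convergence of algorithms PPMOM$_1$ and PPMOM$_2$

**Theorem 1** *Assume that problem (1.1) has a Kuhn-Tucker point, as it does under (H). Let $\sum_k\epsilon_k<\infty$ and $\sum_k\gamma_k^2=\infty$. Then every sequence $\{(x_k,y_k,p_k)\}$ produced by PPMOM$_1$ with (3.2), or by PPMOM$_2$ with (3.5), converges to a Kuhn-Tucker point.*

**Proof.** For $k\ge1$, let $(u_k,v_k,s_k)$ be the residual at $(x_k,y_k,p_k)$ given by Proposition 2, and put $r_k=(u_k,s_k)$. Fix any Kuhn-Tucker point $(x^*,y^*,p^*)$ and put $d_k=|(x_k,p_k)-(x^*,p^*)|$. By (4.4),

$$d_{k+1}^2+\gamma_k^2|r_{k+1}|^2\le(d_k+\epsilon_k)^2. \tag{5.1}$$

In particular $d_{k+1}\le d_k+\epsilon_k$, and hence

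$$d_k\le d_j+\sum_{i\ge j}\epsilon_i\qquad(k\ge j). \tag{5.2}$$

So $\{(x_k,p_k)\}$ is bounded, and by (4.3) so is $\{y_k\}$. Summing (5.1) gives

$$\sum_k\gamma_k^2|r_{k+1}|^2\le d_0^2+\sum_k\epsilon_k(2d_k+\epsilon_k)<\infty .$$

As $\sum_k\gamma_k^2=\infty$, we have $\liminf_k|r_k|=0$. Moreover, $|v_{k+1}|\le\beta\epsilon_k\to0$. There is therefore a subsequence along which the residuals tend to $0$ and the iterates converge. Since $\partial f$ and $\partial g$ have closed graphs, we may pass to the limit in (4.1), and the limit is a Kuhn-Tucker point.

The point $(x^*,y^*,p^*)$ was arbitrary, so we may take it to be this limit. Then $d_j\to0$ along the subsequence, and (5.2) gives $d_k\to0$ for the whole sequence. Finally, (4.3) gives $y_k\to y^*$. □

### 5.2. Necessity of the condition on the parameters

The next result is not used in the proof above. It realizes the classical rotation example for the proximal point algorithm (compare [7]) as an instance of (1.1).

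**Proposition 4** *There is a problem (1.1) satisfying (H) with the following property. Whenever $\sum_k\gamma_k^2<\infty$ and $(x_0,p_0)\ne0$, neither algorithm, run with exact steps, converges to a Kuhn-Tucker point.*

**Proof.** Let all variables be scalar, and take $f=0$, $g(y)=y^2/2$, $A_1=1$, $A_2=0$ and $b=0$. Problem (1.3) has the solution $(x,y)=(s,v)$, so (H) holds. The only Kuhn-Tucker point is the origin. An exact step of either algorithm satisfies

$$x_k=x_{k+1}-\gamma_kp_{k+1},\qquad p_k=p_{k+1}+\gamma_kx_{k+1}.$$

Squaring and adding gives $x_k^2+p_k^2=(1+\gamma_k^2)(x_{k+1}^2+p_{k+1}^2)$. Hence, for all $k$,

$$x_k^2+p_k^2\ge(x_0^2+p_0^2)\exp\Big(-\sum_{j=0}^\infty\gamma_j^2\Big)>0 .\qquad\square$$

## 6. Concluding remarks

Proposition 1 and Theorem 1 give both convergence theorems of [9] whenever $\sum_k\gamma_k^2=\infty$, and Proposition 4 rules out all other parameter sequences. Our hypothesis on the problem is strictly weaker than (H). For example, repeating a constraint preserves the existence of a Kuhn-Tucker point but destroys (H), which forces $(A_1,A_2)$ to have full row rank.

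The outline of the proof is classical. For exact steps with a full proximal term, (5.1) is the basic inequality of the proximal point algorithm [12]. Its use with $\sum_k\gamma_k^2=\infty$ is due to Brézis and Lions [2]; see also [4, Section 9.2]. The last paragraph of the proof of Theorem 1 is the usual quasi-Fejér argument [5]. Working directly with errors in the optimality conditions appears in Eckstein [6]. Brito, Lara and Yuan [3] also compare each inexact step only with a solution, in the case of a full proximal term. The use of strong monotonicity in $y$ and the factor $\theta$ come from [9].

What we add is the observation (4.5), together with the fact that the factor $\theta$ pays for its right-hand side. The classical inequality then holds in the variables $(x,p)$ for the computed iterates themselves, with the original tolerances $\epsilon_k$. This removes the following steps from the proof in [9]:

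- the maximal monotonicity of the saddle mapping;
- the separation argument showing that $0$ is interior to its image;
- the sum and surjectivity theorems that produce the partial resolvent;
- the Lipschitz estimates for that resolvent;
- Ha's convergence theorem [8].

The closest later analyses known to us treat more general mappings and retain this kind of machinery. Bredies, Chenchene, Lorenz and Naldi [1, Theorem 2.9] give a short proof in Hilbert space for exact steps with a fixed semidefinite preconditioner. They assume an everywhere defined resolvent and a Lipschitz estimate, which for (1.1) are supplied by [9, Proposition 2]. Li, Rockafellar and Sun [10] allow inexact steps and variable metrics, with parameters tending to a positive or infinite limit. They reduce the iteration to a proximal point algorithm for a projected mapping, whose maximality must be verified, and control the remaining variables in a separate completion step. The proof above needs neither construction.

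Tang and Toh [14, Theorem 4.1] argue directly from subgradient inequalities, as we do, for a different partial proximal scheme. Their errors are weighted by the norms of the iterates, and their conclusion concerns residuals and objective values rather than convergence of the iterates.

## References

[1] Bredies, K., Chenchene, E., Lorenz, D.A. and Naldi, E.: "Degenerate preconditioned proximal point algorithms," arXiv:2109.11481 (2021).

[2] Brézis, H. and Lions, P.-L.: "Produits infinis de résolvantes," *Israel Journal of Mathematics*, Vol. 29 (1978), 329-345.

[3] Brito, J.M.M., Lara, F. and Yuan, J.: "Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm," arXiv:2611.23997 (2026).

[4] Clason, C. and Valkonen, T.: *Introduction to Nonsmooth Analysis and Optimization.* arXiv:2001.00216 (2020).

[5] Combettes, P.L.: "Quasi-Fejérian analysis of some optimization algorithms," in D. Butnariu, Y. Censor and S. Reich, eds., *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications* (Elsevier, Amsterdam, 2001), 115-152.

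[6] Eckstein, J.: "Approximate iterations in Bregman-function-based proximal algorithms," *Mathematical Programming*, Vol. 83 (1998), 113-123.

[7] Gu, G. and Yang, J.: "Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems," arXiv:1904.05495 (2019).

[8] Ha, C.D.: "A generalization of the proximal point algorithm," *SIAM Journal on Control and Optimization*, Vol. 28 (1990), 503-512.

[9] Ibaraki, S. and Fukushima, M.: "Partial proximal method of multipliers for convex programming problems," *Journal of the Operations Research Society of Japan*, Vol. 39, No. 2 (1996).

[10] Li, X., Rockafellar, R.T. and Sun, D.: "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," arXiv:2609.23519 (2026).

[11] Rockafellar, R.T.: *Convex Analysis.* Princeton University Press, New Jersey, 1970.

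[12] Rockafellar, R.T.: "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, Vol. 14 (1976), 877-898.

[13] Rockafellar, R.T.: "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, Vol. 1 (1976), 97-116.

[14] Tang, T. and Toh, K.-C.: "Self-adaptive ADMM for semi-strongly convex problems," arXiv:2310.00376 (2023).
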